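# A short proof of superlinear convergence for an affine covariant composite step method

Claude

*Autonomous unpublished manuscript*

**Abstract**

AMS MSC 2000: 49M37, 90C55, 90C06

Lubkoll, Schiela and Weiser proposed a composite step method for equality constrained optimization in Hilbert space. They showed that iterates which converge to a regular point satisfying second order sufficient conditions do so superlinearly, provided that exact Newton directions are used and three Lipschitz conditions hold. We give a short proof that compares values of the quadratic model and needs no convergence theory for the Lagrange-Newton method. For twice continuously differentiable data, only the Lipschitz condition on the Hessian of the Lagrangian has to be assumed. The proof also covers iterations in which the tangential step is discarded.

Keywords: composite step methods, cubic regularization, superlinear convergence

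## 1 Introduction

This note concerns the local convergence of the composite step method of Lubkoll, Schiela and Weiser [4]. Let $X$ be a Hilbert space and $P$ a reflexive Banach space, and let $f:X\to\mathbb R$ and $c:X\to P^*$ be twice continuously Fréchet differentiable. The problem is

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad c(x)=0,$$

with Lagrangian $L(x,p):=f(x)+pc(x)$. A step of the method consists of a damped normal step, a tangential step obtained from a cubic model, and a second order correction.

The main convergence result [4, Thm. 6.3] considers iterates that converge to a regular point satisfying second order sufficient conditions. It asserts that the rate is superlinear if exact Newton directions are used and Lipschitz conditions on $c'$, $f'$ and $L_{xx}$ hold. Besides a consistency estimate for the quadratic model, its proof has four stages:

1. The multiplier is shown to exist and to be continuous, by Brezzi's theorem and the implicit function theorem [4, Thm. 2.1, Lemma 2.4].
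2. The sensitivity of the Newton step to the multiplier is estimated [4, Lemma 6.1].
3. The undamped iteration is shown to converge superlinearly, using the inverse of the saddle point operator $L''$ [4, Prop. 6.2].
4. The tangential damping factor is computed and shown to tend to one, and the rate is transferred to the globalized iteration.

Our purpose is to replace these four stages by one elementary inequality for the quadratic model, used twice. Let $r$ be the distance from the iterate to the solution. The first use shows that all trial steps are $O(r)$. It follows that globalization costs only $O(r^3)$ in model value. The second use shows that a step with so small a loss ends within $o(r)$ of the solution. This proves the full theorem (Theorem 5.2), with only the Lipschitz condition on $L_{xx}$ assumed. No result of [4] is used without proof. For completeness, Section 4 treats finite termination of the inner loop [4, Thm. 5.3]; the main proof does not depend on it.

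We close with related work. The consistency estimate in Section 2 is a condensed form of [4, Lemma 3.3, Thm. 3.4], and Section 4 follows the idea of the original termination proof. Schiela and Ortiz [7] extend the method to manifolds. They too analyze an undamped SQP iteration first, and our formula for the multiplier appears in their paper. Inexact steps for the method are studied in [6], and quadratic convergence of a related method in $\mathbb R^n$ with an $\ell_1$ merit function is proved in [2]. Studying primal rates on the kernel of the linearized constraints is classical [1, 8]. Testing a model at a step towards the solution is familiar from the global analysis of cubic regularization [5], and measuring inexactness by model values from work such as [3].

## 2 Composite steps and the quadratic model

Let $x$ be a point at which $C:=c'(x)$ is surjective. By the open mapping theorem, the restriction of $C$ to $(\ker C)^\perp$ has a bounded inverse $C^-$, and $C^-g$ is the least norm solution of $Cw=g$. We set

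$$p_x:=-f'(x)C^-\in P^{**}=P,\qquad H:=L_{xx}(x,p_x),\qquad q(d):=f(x)+f'(x)d+\tfrac12H(d,d).$$

This $p_x$ is the multiplier of [4], which is characterized by $L_x(x,p_x)=0$ on $(\ker C)^\perp$.

The *full normal step* is $\Delta n:=-C^-c(x)$. If $H$ is elliptic on $\ker C$, then by the Lax-Milgram lemma $q$ has a unique minimizer $\Delta x$ on the linearized feasible set

$$A:=\{d\in X: c(x)+Cd=0\}=\Delta n+\ker C.$$

We call $\Delta x$ the *full step*. To any $\delta x\in X$ belongs the *simplified normal step*

$$\delta s:=-C^-R,\qquad R:=c(x+\delta x)-c(x)-C\delta x.$$

Our only Lipschitz condition is [4, (28)]:

$$|(L_{xx}(x+v,p_x)-H)(v,v)|\le\omega_L\|v\|^3. \tag{1}$$

**Lemma 2.1.** *Let $B$ be a ball centered at $x$. Assume that $\|C^-\|\le\kappa$, that $\|f''\|,\|c''\|\le\kappa$ on $B$, and that (1) holds for $x+v\in B$. Then there are $K,\varepsilon>0$, depending only on $\kappa$, $\omega_L$ and the radius of $B$, such that $\|\delta x\|\le\varepsilon$ implies*

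$$\|\delta s\|\le K\|\delta x\|^2,\qquad |f(x+\delta x+\delta s)-q(\delta x)|\le K\|\delta x\|^3.$$

*Proof.* The first bound follows from $\|R\|\le\frac\kappa2\|\delta x\|^2$. Since $f'(x)\delta s=p_xR$, the mean value theorem then gives

$$f(x+\delta x+\delta s)=f(x+\delta x)+p_xR+O(\|\delta x\|^3).$$

By Taylor's formula for $L(\cdot,p_x)$ there is $\theta\in\,]0,1[$ with

$$f(x+\delta x)+p_xR-q(\delta x)=\tfrac12\big(L_{xx}(x+\theta\delta x,p_x)-H\big)(\delta x,\delta x).$$

By (1) with $v=\theta\delta x$, the right hand side has modulus at most $\frac{\omega_L}2\|\delta x\|^3$. □

## 3 The globalized iteration

We recall the method of [4, Sec. 4]. It uses constants

$$0<\Theta_{\rm aim}<\Theta_{\rm acc}<1,\qquad \rho_{\rm elbow},\rho_0,\underline\eta\in\,]0,1[,\qquad \rho_1,\gamma>1,$$

adaptive parameters $[\omega_c]\ge0$ and $[\omega_f]>0$, and the cubic model

$$m(d):=q(d)+\frac{[\omega_f]}6\|d\|^3.$$

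At an iterate $x$, an inner loop computes trial steps $\delta x$ until one is accepted. The next iterate is $x+\delta x+\delta s$, and the parameters are carried over.

**Trial steps.** A trial step is an orthogonal sum $\delta x=\delta n+\delta t$. The normal part is $\delta n=\nu\Delta n$, with the largest $\nu\in\,]0,1]$ such that $[\omega_c]\|\delta n\|\le2\rho_{\rm elbow}\Theta_{\rm aim}$. The tangential part $\delta t$ minimizes $m(\delta n+\cdot)$ along a search direction in $\ker C$, subject to

$$[\omega_c]\|\delta x\|\le2\Theta_{\rm aim}. \tag{2}$$

Since $\delta t=0$ is admissible,

$$m(\delta x)\le m(\delta n). \tag{3}$$

If $H$ is elliptic on $\ker C$, the *Newton direction* $\Delta t$ is the minimizer of $q(\delta n+\cdot)$ on $\ker C$. For $\nu=1$ it equals $\Delta x-\Delta n$. When this direction is used, we therefore have

$$m(\delta x)\le m(\Delta x)\qquad\text{if }\nu=1\text{ and }[\omega_c]\|\Delta x\|\le2\Theta_{\rm aim}. \tag{4}$$

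**Parameter updates.** Each trial step yields the estimates

$$\hat\omega_c:=\frac{2\|\delta s\|}{\|\delta x\|^2},\qquad \hat\omega_f:=\frac{6\,(f(x+\delta x+\delta s)-q(\delta x))}{\|\delta x\|^3},$$

which we read as $0$ if $\delta x=0$. The new value of $[\omega_c]$ is $\hat\omega_c$. The new value of $[\omega_f]$ is $\hat\omega_f$, clipped to lie between $\rho_0[\omega_f]$ and $\rho_1[\omega_f]$. As a safeguard, $[\omega_c]$ may not decrease for the rest of an inner loop once test (6) below has failed, and the same holds for $[\omega_f]$ and test (7). In all cases,

$$[\omega_c]^{\rm new}\le\max\{[\omega_c],\hat\omega_c\},\qquad [\omega_f]^{\rm new}\le\max\{[\omega_f],\hat\omega_f\}. \tag{5}$$

**Acceptance tests.** A trial step is accepted if it passes first the contraction test

$$\|\delta s\|\le\Theta_{\rm acc}\|\delta x\| \tag{6}$$

and then, unless $\delta t=0$, the decrease test

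$$f(x+\delta x+\delta s)-m(\delta n)\le\underline\eta\,\big(m(\delta x)-m(\delta n)\big). \tag{7}$$

If (7) fails and $[\omega_f]^{\rm new}<\gamma[\omega_f]$, the tangential step is *discarded*: the rest of this inner loop uses $\delta t=0$. Accepting $\delta n$ immediately in this case, as in [4, Sec. 4.5], changes nothing below.

## 4 Termination of the inner loop

In this section the iterate $x$ is fixed and the search directions are arbitrary.

**Proposition 4.1.** *If $c'(x)$ is surjective and (1) holds for all small $v$, then the inner loop at $x$ terminates.*

*Proof.* Suppose it does not. By (2), a failure of (6) gives

$$\hat\omega_c>\frac{2\Theta_{\rm acc}}{\|\delta x\|}\ge\frac{\Theta_{\rm acc}}{\Theta_{\rm aim}}[\omega_c].$$

Along infinitely many such failures, the safeguard would force $[\omega_c],\hat\omega_c\to\infty$, and (2) would give $\delta x\to0$. This contradicts Lemma 2.1.

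Hence (7) fails infinitely often, and the tangential step is never discarded. Each of these failures multiplies $[\omega_f]$ by at least $\gamma$. By the safeguard and (5), we have $[\omega_f],\hat\omega_f\to\infty$ along them. From (3) and $\|\delta x\|^3\ge\|\delta n\|^3+\|\delta t\|^3$ we obtain

$$\frac{[\omega_f]}6\|\delta t\|^3\le q(\delta n)-q(\delta x)=O(\|\delta t\|+\|\delta t\|^2),$$

so $\delta t\to0$. Since $\delta n$ lies on the segment from $0$ to $\Delta n$, a subsequence of these trial steps converges. But $\hat\omega_f$ is a locally bounded function of $\delta x$: it is continuous away from $0$, and bounded near $0$ by Lemma 2.1. This contradicts $\hat\omega_f\to\infty$. □

## 5 Fast local convergence

We call $x_*$ an *SSC point* if $c(x_*)=0$, the operator $C_*:=c'(x_*)$ is surjective, and there are $p_*\in P$ and $\alpha>0$ such that $L_x(x_*,p_*)=0$ and $H_*:=L_{xx}(x_*,p_*)$ satisfies

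$$H_*(v,v)\ge2\alpha\|v\|^2\qquad\forall v\in\ker C_*.$$

We write $e:=x_*-x$ and $r:=\|e\|$. We begin with the inequality on which the proof rests.

**Lemma 5.1.** *Let $x$ tend to an SSC point $x_*$. Then eventually $C$ is surjective and $H$ is elliptic on $\ker C$. Moreover,*

$$\|C^-\|=O(1),\qquad c(x)+Ce=o(r), \tag{8}$$

*and, uniformly in $d\in X$ and $v\in\ker C$,*

$$\frac\alpha2\|v\|^2\le q(d+v)-q(d)+\big(O(\|d-e\|)+o(r)\big)\|v\|. \tag{9}$$

*Proof.* Since $CC_*^-\to I$, the operator $C_*^-(CC_*^-)^{-1}$ is eventually a uniformly bounded right inverse of $C$. By the least norm property, $C^-$ has no larger norm. Hence $p_x-p_*=-L_x(x,p_*)C^-\to0$, and $H\to H_*$.

For $v\in\ker C$, the vector $v-C_*^-(C_*-C)v$ lies in $\ker C_*$ and differs from $v$ by $o(1)\|v\|$. Thus eventually $H(v,v)\ge\alpha\|v\|^2$ on $\ker C$.

Both $c$ and $L_x(\cdot,p_*)$ vanish at $x_*$. Linearizing them there and using $C\to C_*$ and $H\to H_*$ gives $c(x)=-Ce+o(r)$ and $L_x(x,p_*)=-H(e,\cdot)+o(r)$. On $\ker C$ we have $f'(x)=L_x(x,p_*)$, so

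$$q(d+v)-q(d)=f'(x)v+H(d,v)+\tfrac12H(v,v)=H(d-e,v)+o(r)\|v\|+\tfrac12H(v,v).$$

This implies (9). □

**Theorem 5.2.** *Let the iterates $x_k$ of the method converge to an SSC point $x_*$. Assume that the Newton direction is used near $x_*$, and that (1) holds, with one constant $\omega_L$, whenever $x$ is an iterate and $x$, $x+v$ lie in a fixed neighborhood of $x_*$. Then*

$$\|x_{k+1}-x_*\|=o(\|x_k-x_*\|).$$

*Proof.* Put $x=x_k$. All Landau symbols refer to $k\to\infty$ and are uniform over the trial steps of the $k$-th inner loop.

*All trial steps are $O(r)$.* By (8), $\Delta n=O(r)$. Since $\|\delta x\|\ge\|\delta n\|$, inequality (3) implies $q(\delta x)\le q(\delta n)$. Thus (9) with $d=\delta n$ and $v=\delta t$ gives $\delta t=O(r)$, and so $\delta x=O(r)$. In the same way, $q(\Delta x)\le q(\Delta n)$ gives $\Delta x=O(r)$.

*The parameters are bounded.* By continuity, $f''$ and $c''$ are bounded near $x_*$. In view of (8), Lemma 2.1 therefore applies with a single constant $K$ to all trial steps from some index $k_0$ on. So the estimates $\hat\omega_c,\hat\omega_f$ are bounded, and by (5) so are $[\omega_c],[\omega_f]$. Consequently $\delta s=O(r^2)$ and

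$$f(x+\delta x+\delta s)=q(\delta x)+O(r^3),\qquad m(d)=q(d)+O(r^3)\quad\text{for }d=\delta n,\ \delta x,\ \Delta x. \tag{10}$$

*The accepted step almost minimizes $q$ on $A$.* Since $[\omega_c]r\to0$, eventually every trial step has $\nu=1$ and thus lies in $A$, and the condition in (4) is met. Until the tangential step is discarded, (4) and (10) give

$$q(\delta x)\le\min_Aq+O(r^3). \tag{11}$$

Discarding requires that one such trial step $\delta x$ fail (7). By (10), this failure implies

$$(1-\underline\eta)\big(q(\Delta n)-q(\delta x)\big)\le O(r^3).$$

Then (11) also holds for the step $\Delta n$ that replaces $\delta x$. So it holds for the accepted step in either case.

*Comparison with the step to the solution.* Let $\delta x$ be the accepted step, and set

$$d:=e-C^-(c(x)+Ce).$$

Then $d\in A$, and $d-e=o(r)$ by (8). Hence $v:=\delta x-d$ lies in $\ker C$ and is $O(r)$. Now (9) and (11) yield

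$$\frac\alpha2\|v\|^2\le q(\delta x)-q(d)+o(r^2)\le O(r^3)+o(r^2).$$

Thus $v=o(r)$, and $x_{k+1}-x_*=v+(d-e)+\delta s=o(r)$. □

**Remark 5.3.** The tangential minimization enters the proof only through (3) and (4). Both remain true if the bound (2) is omitted, as in [4, Sec. 6]. The Newton direction also need not be recomputed within an inner loop, because eventually $\nu=1$ throughout the loop. Theorem 5.2 therefore contains [4, Thm. 6.3].

**Remark 5.4.** The theorem remains true if $\Delta t$ is replaced by a direction $\tilde t\in\ker C$ whose relative energy error tends to zero,

$$H(\tilde t-\Delta t,\tilde t-\Delta t)\le\varepsilon_k^2\,H(\Delta t,\Delta t),\qquad\varepsilon_k\to0,$$

while all other quantities are computed exactly. The first two parts of the proof do not depend on the direction. In the third, $\Delta n+\tilde t=O(r)$ takes the place of $\Delta x$ in (4), and

$$q(\Delta n+\tilde t)=\min_Aq+\tfrac12H(\tilde t-\Delta t,\tilde t-\Delta t)=\min_Aq+o(r^2).$$

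So (11) holds with $o(r^2)$ in place of $O(r^3)$, which suffices for the last part.

## 6 Conclusion

At distance $r$ from an SSC point, a step that satisfies the linearized constraints and minimizes the quadratic model up to $o(r^2)$ reduces the error to $o(r)$. Under the assumptions of Theorem 5.2, cubic regularization and the discarding of tangential steps each cost only $O(r^3)$, so neither obstructs superlinear convergence. As in [4], convergence of the iterates is a hypothesis, and global convergence is not addressed.

## References

[1] P.T. Boggs, J.W. Tolle, and P. Wang. On the local convergence of quasi-Newton methods for constrained optimization. *SIAM J. Control Optim.*, 20(2):161–171, 1982.

[2] N. Dimou and M.J. O'Neill. A sequential cubic programming method with second-order complexity guarantees for equality constrained optimization. arXiv:2604.02747, 2026.

[3] C.-p. Lee and S.J. Wright. Inexact successive quadratic approximation for regularized optimization. arXiv:1803.01298, 2018.

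[4] L. Lubkoll, A. Schiela, and M. Weiser. An affine covariant composite step method for optimization with PDEs as equality constraints. MATHEON Preprint 2015/04, 2015. Journal version: *Optim. Methods Softw.*, 32(5):1132–1161, 2017. Numbers cited here refer to the preprint.

[5] Yu. Nesterov and B.T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 108(1):177–205, 2006.

[6] M. Schaller, A. Schiela, and M. Stöcklein. A composite step method with inexact step computations for PDE constrained optimization. Preprint, Universität Bayreuth, 2018.

[7] A. Schiela and J. Ortiz. An SQP method for equality constrained optimization on manifolds. arXiv:2005.06844, 2020.

[8] J. Stoer and R.A. Tapia. On the characterization of $q$-superlinear convergence of quasi-Newton methods for constrained optimization. *Math. Comp.*, 49(180):581–584, 1987.
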